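\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\dbf}{\mathbf{d}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\bet}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xhat}{\hat{\mathbf{x}}}
\newcommand{\Bcal}{\mathcal{B}}
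\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Qcal}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}

\title{Descent on One Nonconvex Regularizer Emulates\\ Gradient-Based Unrolled Networks at Any Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learnable descent algorithm (LDA) of Chen, Liu, Ye and Zhang requires a reconstruction network to be a descent method for one objective $f+r$. We show that this requirement costs no expressive power. Consider images with $n\ge4$ pixels, and an unrolled network with bounded states that accesses the data only through gradients of the fidelity $f$. We construct one nonconvex regularizer $r$, with no auxiliary variables, that serves all nonnegative $f$ obeying a given smoothness bound. From all but an $\epsilon$ fraction of starting points, LDA and gradient descent with small steps converge to within $\epsilon$ of the output of the network run at precision $\epsilon$. The iteration count is polynomial if the network has boundedly many channels and depth at most $n$. With learned step sizes, a second construction needs only one iteration more than the depth. As a consequence, for each bounded prior, one regularizer makes descent approximate the posterior mean for all these fidelities at once. Global minimization cannot do so. For random linear operators with Gaussian noise, its best risk is at most twice the Bayes risk, and the factor two is sharp. These are existence results and do not address training.
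\end{abstract}

\section{Introduction}

A variational method reconstructs an image by minimizing the sum of a data fidelity $f$ and a regularizer $r$. The fidelity describes the measurements and the regularizer describes the images, so one regularizer can be reused when the scanner or the noise level changes. Descent methods for $f+r$ also come with convergence guarantees.

Unrolled networks \cite{GL10,HKK18,ZG18} keep the gradient evaluations of an optimization method and learn everything else. Their weights may change from phase to phase, they may carry memory, and their updates need not be gradients of any function. They reconstruct very well, but in general there is no objective that they decrease.

\subsection{Background on the cost of convergence}

Chen, Liu, Ye and Zhang \cite{CLYZ} argued that a reconstruction network should be an actual descent method. Their learnable descent algorithm (LDA) uses one nonconvex regularizer in all phases and approaches stationary points of $f+r$. In their experiments it outperformed unrolled networks with many more parameters.

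It is natural to ask whether this can always be arranged, and there are reasons for doubt. A gradient field has a symmetric Jacobian, whereas practical denoisers do not \cite{RS19}. A descent method has no phase counter and no memory besides the current image. A regularizer whose minimizer is the posterior mean must in general depend on the operator and on the noise level \cite{GM13,Liu26}. Finally, in the experiments of \cite{CLYZ}, image quality declined when LDA was run beyond its trained phases.

\subsection{Goal and approach}

We determine what the \emph{limit} of descent on one regularizer can compute. Throughout, the image has $n\ge4$ pixels with values in $[-1,1]$. The fidelity is any nonnegative function with an $L$-Lipschitz gradient and $\|\nabla f(0)\|\le L$. The regularizer may depend on $L$ and on the accuracy $\epsilon$, but not on $f$. The starting point is uniformly random, and an event of probability $\epsilon$ is excluded for each $f$.

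\emph{Universality.} Take any unrolled network with bounded states that sees the data only through $\nabla f$. There is a regularizer for which small-step LDA and gradient descent converge to a strict local minimizer within $\epsilon$ of the output of the network run at precision $\epsilon$ (Theorem \ref{thm:main}).

\emph{Efficiency.} For $K$ phases and $M$ channels, $(2nKL/\epsilon)^{O(M+K/n)}$ iterations suffice. If the phases are ReLU networks, the regularizer has a constant multiple of their weights, plus $nK$ times the logarithm of this iteration bound. If the first step sizes may be chosen freely, as they are in the training of LDA, then $K+1$ iterations suffice (Theorem \ref{thm:learned}).

\emph{Optimality.} For any prior on $[-1,1]^n$, one regularizer makes descent return the posterior mean to accuracy $\epsilon$ for every fidelity in the class (Theorem \ref{thm:rule}). Descent therefore approaches the Bayes risk for any distribution of linear operators with Gaussian noise. In the same setting, global minimization loses a factor of exactly two in the worst case (Theorem \ref{thm:two}). Thus a well designed local minimizer can be better than the global minimizer of \emph{every} variational model with the same fidelity and an operator-independent regularizer.

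The difficulty is that the image is the only variable, and the unknown $f$ acts on all its pixels at all times. We proceed as follows: (i) the state of the network is stored in low-order digits of the pixels; (ii) a pixel held by a stiff quadratic potential is displaced in proportion to $\partial_if$, so still lower digits measure the gradient; and (iii) four pixels take turns keeping time, under a voting rule that lets each of them move freely in its turn.

The regularizers that we build are general feedforward networks, not convolutional ones, and their curvature is very large. They are not proposed for practical use. They show that convergence, weight sharing and independence of the operator do not by themselves limit accuracy.

\subsection{Notations and organization}

Vectors are boldfaced, $\|\cdot\|$ is the Euclidean norm, and $\xbf_I$ is the restriction of $\xbf$ to an index set $I$. We put $\Qcal=[-1,1]^n$. Constants in $O(\cdot)$ are absolute. Section \ref{sec:related} reviews related work. Section \ref{sec:main} gives the construction and its analysis. Section \ref{sec:app} applies it to Bayesian reconstruction, and Section \ref{sec:conclusion} concludes.

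\section{Related Work}\label{sec:related}

\subsection{Learned methods with convergence guarantees}

Besides LDA, convergent learned methods include gradient step denoisers \cite{HLP22} and weakly convex regularizers \cite{GNU24}; see the survey \cite{MHO23}. The reuse of one nonconvex regularizer across operators is pursued in \cite{TDV26}. The convergence theorems in this area establish stationarity. They do not describe which reconstruction maps can arise as limits.

\subsection{Regularizers and posterior means}

Gribonval \cite{G11} showed that the posterior mean in Gaussian denoising minimizes a penalized least squares objective. Gribonval and Machart \cite{GM13} extended this to linear inverse problems, with a penalty that depends on the operator and the noise. Liu \cite{Liu26} showed that, for a nondegenerate compactly supported prior, no regularizer has the posterior means at two noise levels as its proximal maps. We find the exact worst-case cost of using one regularizer under global minimization, and show that this cost disappears under descent. Our upper bound of two is an application of the Gumbel-max construction \cite{PY11,LE18}.

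\subsection{Computation by gradient dynamics}

Embedding a computation in a dynamical system is an old idea. Branicky \cite{B95} simulated discrete iterations by differential equations with a clock and alternating registers. \v{S}\'ima and Orponen \cite{SO03} showed that symmetric Hopfield networks can simulate general ones, using additional neurons. Gradient methods are made to evaluate circuits in \cite{AS23,FGHS22}. These works are the closest to ours in spirit, but they can choose the variables of the system to suit the simulation. Here no coordinate can be reserved for the clock or the memory. Every pixel must travel to the points where $\nabla f$ is queried, and every pixel is driven by $f$.

We also borrow three devices: pinning by a rapidly oscillating energy \cite{ACJ96}, a random shift before rounding \cite{SZ99}, and the computation of periodic functions by repeated folding \cite{T16}.

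\section{The Regularizer and Convergence Analysis}\label{sec:main}

We consider the objective $\phi=f+r$ on $\R^n$, where $n\ge4$. We fix $L\ge1$ and $\epsilon\in(0,1)$, and make two assumptions.
\begin{itemize}
\item \textbf{Assumption 1 (A1)} The fidelity belongs to the class $\Fcal_L$ of differentiable functions $f\ge0$ such that $\nabla f$ is $L$-Lipschitz and $\|\nabla f(0)\|\le L$.
\item \textbf{Assumption 2 (A2)} The unrolled network has $K\ge1$ phases and $M\ge1$ channels. It is given by arbitrary maps $\Ncal_k:\Qcal^M\times\R^n\to\Qcal^M$ through
\[
\hbf_0=0,\qquad \hbf_{k+1}=\Ncal_k(\hbf_k,\nabla f(\qbf_k)),\qquad 0\le k<K,
\]
where $\qbf_k$ is the first channel of $\hbf_k$. Its output is $\qbf_K$.
\end{itemize}

\begin{definition}[$\epsilon$-run]
An $\epsilon$-run of the network on $f$ is a sequence $\hbf_0=0,\hbf_1,\dots,\hbf_K$ in $\Qcal^M$ such that, for some vectors $\dbf_k$,
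\[
\|\dbf_k-\nabla f(\qbf_k)\|_\infty\le\epsilon,\qquad \|\hbf_{k+1}-\Ncal_k(\hbf_k,\dbf_k)\|_\infty\le\epsilon .
\]
\end{definition}

\begin{remark}
(A1) allows nonlinear forward operators. (A2) allows untied weights, momentum and arbitrary denoisers. Only the channels passed between phases count toward $M$. Layers that act on the measurements other than through $\nabla f$ are not covered. If the maps $\Ncal_k$ are $\ell$-Lipschitz in the maximum norm, with $\ell\ge1$, then by induction the output of an $\epsilon$-run is within $(3\ell L\sqrt n)^K\epsilon$ of the exact output.
\end{remark}

Let $\sigma$ be the activation of \cite{CLYZ}. For a fixed $\delta>0$, it equals $(y+\delta)^2/(4\delta)$ on $[-\delta,\delta]$ and $\max(y,0)$ elsewhere. A \emph{$\sigma$-network} is an acyclic network of affine maps and activations $\sigma$. Its size is the number of nonzero weights.

\begin{definition}[Admissible regularizer]
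For $\Lambda\ge1$, a regularizer is $\Lambda$-admissible if it has the form $r=|g|$, where $g\ge1$ is a coercive $\sigma$-network whose gradient is bounded by $\Lambda$ and $\Lambda$-Lipschitz.
\end{definition}

This is an $l_{2,1}$ regularizer with a single scalar feature, and $f+r$ satisfies all the assumptions of \cite{CLYZ}. For a smoothing parameter $\mu\le1$, its Nesterov smoothing is $r-\mu/2$. LDA, run without its termination test, therefore reads
\begin{equation}\label{eq:lda}
\begin{gathered}
\zbf=\xbf_t-\alpha_t\nabla f(\xbf_t),\qquad \ubf=\zbf-\tau_t\nabla r(\zbf),\qquad \vbf=\zbf-\alpha_t\nabla r(\xbf_t),\\
\xbf_{t+1}=\ubf\ \text{ if }\phi(\ubf)\le\phi(\vbf),\qquad \xbf_{t+1}=\vbf\ \text{ otherwise}.
\end{gathered}
\end{equation}
Gradient descent always takes $\vbf$. We treat both through the inexact iteration
\begin{equation}\label{eq:inexact}
\xbf_{t+1}=\xbf_t-\alpha_t(\nabla\phi(\xbf_t)+\ebf_t),\qquad 0<\alpha_t\le\Lambda^{-3},\qquad \|\ebf_t\|\le\Lambda^{-1}.
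\end{equation}
We call $\sum_{s<t}\alpha_s$ the \emph{time} of the iterate $\xbf_t$.

\subsection{Encoding the Network in the Image}\label{subsec:encode}

The computation has $J=8K+4$ rounds. Let $P$ be the least power of two with $P\ge100nJL/\epsilon$, and put
\[
D=\left\lceil\frac{n(M+1)+J}{\lfloor n/4\rfloor}\right\rceil,\quad
w=P^{-2D-4},\quad \zeta=\frac{w}{P^2},\quad \kappa=\frac{P^2}{\zeta^2},\quad \eta=\frac1{P\kappa},\quad p=\frac{\eta}{P^2}.
\]
Then $D=O(M+K/n)$, and $\|\nabla f\|\le P/4$ on $[-2,2]^n$. The scales $w>\zeta>\eta>p$ are powers of $P$. They serve for memory, timekeeping, gradient measurement and pinning, respectively.

Write $[x]$ for the nearest multiple of $\eta$, and $\varrho(x)=\dist(x,w\Z)$. In every rounding, ties go up. Define the \emph{marks}
\[
c_j=4(J+1-j)\zeta\le w/P,\qquad -1\le j\le J.
\]
For $j\in\Z$, let $I_j$ be the group of pixels whose index is congruent to $j$ modulo $4$. Its \emph{clock pixel} $i_j$ is its element in $\{1,2,3,4\}$.

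A \emph{record} consists of three parts, all with entries in $P^{-1}\Z$:
\begin{itemize}
\item a state $\hbf\in\Qcal^M$, with first channel $\qbf$;
\item a buffer $\dbf\in(-P/2,P/2)^n$;
\item a seed $(s_0,\dots,s_{J-1})\in[0,1)^J$.
\end{itemize}
Each entry takes at most $P^2$ values. By the choice of $D$, a record can be written in the base $P^2$ digits of integers $m_i\in[0,P^{2D})$, $i\in I_j$. Its \emph{word} and its \emph{target} in round $j$ are, respectively,
\[
a_i=q_i+wm_i\qquad\text{and}\qquad a_i+c_{j+1}+\eta s_j,\qquad i\in I_j .
\]
Thus $a_i\in w\Z$, $|a_i-q_i|<P^{-4}$, and $m_i=a_i/w \bmod P^{2D}$.

For $0\le j<J$ we define a map $T_j$ on vectors $\bxi\in(\eta\Z\cap[-3,3])^{I_{j-1}}$. It finds the multiple $a_i$ of $w$ nearest to each $\xi_i$, and the corresponding $m_i$. It then forms a record as follows, and returns the target of this record in round $j$.
\begin{itemize}
\item If $j=0$, the state and the buffer are zero. The seed is given by $J$ fixed digits of the $m_i$, reduced modulo $P$ and divided by $P$.
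\item If $j\ge1$, the record is decoded from the $m_i$. For $i\in I_{j-1}$, the entry $d_i$ is replaced by $-(\xi_i-a_i-c_j)/(\eta P)$. If $j=8(k+1)$, the state is then replaced by $\Ncal_k(\hbf,\dbf)$, rounded to $P^{-1}\Z$.
\end{itemize}
Entries that are out of range are clipped, so $T_j$ is always defined and $\|T_j\|_\infty\le2$.

We next describe the \emph{ideal computation} for $f\in\Fcal_L$ and $\xbf_0\in\Qcal$. Let $\bet^{-1}=(\xbf_0)_{I_{-1}}$, and let $\ybf^{-1}$ be $\xbf_0$ rounded down to $P^{-4}\Z^n$. In round $j$, evaluate $T_j([\bet^{j-1}])$, and let $\qbf$ and $\abf^j$ be the first channel and the word of the record that it forms. Let $\ybf^j$ be $\ybf^{j-1}$ with its coordinates in $I_j$ replaced by those of $\qbf$. Put
\begin{equation}\label{eq:rest}
\beta^j_i=T_j([\bet^{j-1}])_i-\frac{\partial_if(\ybf^j)}{\kappa}
=a^j_i+c_{j+1}+\eta\bigl(s_j-P\,\partial_if(\ybf^j)\bigr),\qquad i\in I_j .
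\end{equation}
This is where a spring of stiffness $\kappa$, attached to the target, balances the force $-\partial_if(\ybf^j)$. We call $\xbf_0$ \emph{good} for $f$ if
\begin{itemize}
\item[(G1)] $c_{-1}\le\varrho(x_{0,i})\le w/2-2\zeta$ for the four clock pixels; and
\item[(G2)] all coordinates of $\bet^{-1},\dots,\bet^{J-1}$ are at distance at least $2\eta/P$ from $\eta(\Z+\frac12)$.
\end{itemize}

\begin{lemma}\label{lem:ideal}
For every $f\in\Fcal_L$ the following statements hold:
\begin{enumerate}
\item The states in rounds $0,8,\dots,8K$ form an $\epsilon$-run, whose output is $\qbf_K=\ybf^{J-1}$.
\item A uniformly random $\xbf_0\in\Qcal$ is good with probability at least $1-\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{eq:rest},
\begin{equation}\label{eq:mark}
|\beta^j_i-a^j_i-c_{j+1}|\le\eta P^2\le\zeta/4 .
\end{equation}
Hence $T_{j+1}$ recovers the word $\abf^j$, and with it the record. The new buffer entry $d_i$ is within $2/P$ of $\partial_if(\ybf^j)$. The state $\hbf_k$ is used from round $8k$ on, so $\ybf^j=\qbf_k$ for $8k+3\le j\le\min(8k+7,J-1)$. When $\Ncal_k$ is applied, the whole buffer is therefore within $2/P$ of $\nabla f(\qbf_k)$. Rounding the new state costs at most $1/P$.

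2. Condition (G1) fails with probability at most $16/P$. Condition (G2) fails for $\bet^{-1}$ with probability at most $4n/P$.

Shifting $x_{0,i}$ by $w$ increases $m_i$ by one modulo $P^{2D}$, and $wP^{2D}=P^{-4}$. So the seed is uniform and independent of $\ybf^{-1}$. The point $\ybf^j$ depends only on $\ybf^{-1}$ and $s_0,\dots,s_{j-1}$. Given these, \eqref{eq:rest} shows that at most four of the $P$ values of $s_j$ violate (G2) at a given coordinate of $\bet^j$. The total failure probability is at most $(16+4n+4nJ)/P\le\epsilon$.
\end{proof}

\subsection{Proposed Regularizer}

A \emph{profile} is an even, periodic, piecewise quadratic $C^1$ function that has $O(1)$ pieces per period and is constant near the odd multiples of half its period. We fix the following profiles. Their values and their first two derivatives can be taken bounded by $P^{O(D)}$.
\begin{itemize}
\item The \emph{pin} $W$ has period $p$. It satisfies $|W'|\le2P$, with $W'=2P$ on $[p/8,p/4]$.
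\item The \emph{guide} $V_j$, $0\le j\le J$, has period $w$ and satisfies $|V_j'|\le2P$. As a function of $\varrho$, it has slope $-2P$ on $[\zeta,c_j-\zeta/2]$ and slope $2P$ on $[c_j+\zeta/2,w/2-\zeta]$.
\item The \emph{well} $Z$ has period $w$ and equals $\kappa\varrho^2/2$ for $\varrho\le w/4$.
\item The \emph{mask} $\chi$ has period $\eta$ and values in $[0,1]$. It vanishes within $\eta/(2P)$ of $\eta(\Z+\frac12)$, and equals $1$ at distance at least $\eta/P$ from this set.
\end{itemize}
The mask vanishes near the jumps of the rounding. Hence
\[
\widetilde T_j(\xbf)=T_j([\xbf_{I_{j-1}}])\prod_{i\in I_{j-1}}\chi(x_i)
\]
has a Lipschitz derivative on $[-3,3]^n$. In round $j$ we call $i_{j-2}$ the \emph{runner} and $i_{j-3}$ the \emph{holder}. The potential of round $j<J$ is
\[
U_j(\xbf)=\frac\kappa2\bigl\|\xbf_{I_j}-\widetilde T_j(\xbf)\bigr\|^2+V_{j+1}(x_{i_{j-2}})+V_j(x_{i_{j-3}})+\sum_{i\notin I_j\cup\{i_{j-2},i_{j-3}\}}W(x_i).
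\]
It reads the group $I_{j-1}$, writes the group $I_j$, and moves the runner toward the next mark. The final potential is $U_J(\xbf)=\sum_iZ(x_i)$.

Let $H\ge P$, with $H=P^{O(D)}$, bound all $|U_j|$ and $\|\nabla U_j\|$ on $[-3,3]^n$, and put $\omega=p/H$. For $1\le j\le J$, let $\theta_j$ be a profile of period $w$, nonincreasing in $\varrho$ and with second derivative $O(\omega^{-2})$, such that
\[
\theta_j=1\ \text{ for }\varrho\le c_j+2\zeta-\omega,\qquad \theta_j=0\ \text{ for }\varrho\ge c_j+2\zeta .
\]
A pixel has \emph{level} $j$ if $\theta_l=1$ there for all $l\le j$, and $\theta_l=0$ for all $l>j$. Let $\Theta_j(\xbf)$ be the probability of at least two successes in four independent trials with success probabilities $\theta_j(x_1),\dots,\theta_j(x_4)$. This is a multilinear polynomial in these four numbers. Define
\begin{equation}\label{eq:R}
R=U_0+\sum_{j=1}^J\Theta_j\,(U_j-U_{j-1}-2H).
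\end{equation}

\begin{lemma}\label{lem:network}
There is a $\Lambda$-admissible $r$, with $H/p\le\Lambda\le P^{O(D)}$, such that $r-R$ is constant on $[-2,2]^n$. If the $\Ncal_k$ are ReLU networks of total size $S$, then $r$ has size $O(S+nK\log\Lambda)$.
\end{lemma}

\begin{proof}
Compose $R$ coordinatewise with a piecewise quadratic $C^1$ map from $\R$ into $[-3,3]$ that is the identity on $[-2,2]$. Add $\sum_iE(x_i)$, where $E\ge0$ is piecewise quadratic and $C^1$, vanishes on $[-2,2]$, and grows linearly. Add a constant to obtain a coercive $g\ge1$. Every factor in \eqref{eq:R} is bounded by $P^{O(D)}$ together with its first two derivatives, which gives $\Lambda$.

It remains to write $g$ as a $\sigma$-network. Since $\sigma''$ is a multiple of the indicator of an interval, a piecewise quadratic $C^1$ function with $O(1)$ pieces that is affine near $\pm\infty$ needs $O(1)$ units. Call such a function \emph{simple}. Since $\sigma$ is quadratic near zero, the product of two bounded quantities also needs $O(1)$ units.

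A profile of period $\ell$ is symmetric about each point $c\in\ell(\Z+\frac12)$. Using $O(\log(1/\ell))$ reflections $y\mapsto c-|y-c|$, we fold $[-3,3]$ into one period. We smooth each absolute value in a neighborhood of $c$ on which the profile is constant. This does not change the value of the profile. So each profile has size $O(\log\Lambda)$.

The rounding $[x_i]$ is computed by binary search, with $O(\log\Lambda)$ comparisons against points of $\eta(\Z+\frac12)$. Replacing the comparisons by steep simple functions leaves the result exact on the support of $\chi$. The rest of $T_j$ consists of digit extraction, clipping and rounding, which take $O(n\log\Lambda)$ threshold and ReLU gates and weights, and at most one map $\Ncal_k$. Only finitely many inputs occur after rounding. On these inputs any $\Ncal_k$ agrees with a ReLU network, and every gate agrees with a simple function. Outside the support of the masks, the computed value is bounded and is multiplied by zero. Thus $\widetilde T_j$ is realized exactly. Each $\Ncal_k$ is used once, and summing over the rounds gives the size bound.
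\end{proof}

\subsection{Convergence and Complexity Analysis}

We first show that the iteration follows the ideal computation.

\begin{lemma}\label{lem:track}
Let $\xbf_0$ be good for $f$, let $\qbf_K$ be as in Lemma \ref{lem:ideal}, and let $\{\xbf_t\}$ satisfy \eqref{eq:inexact}. Then all iterates lie in $[-2,2]^n$. There is a box $\Bcal$ with half-widths in $[\zeta,w/4]$ and center $\abf$, where $\|\abf-\qbf_K\|_\infty\le P^{-4}$, such that the following statements hold:
\begin{enumerate}
\item $\nabla r(\xbf)=\kappa(\xbf-\abf)$ on $\Bcal$, and the iteration never leaves $\Bcal$.
\item Every iterate outside $\Bcal$ has time less than $1$ and satisfies $\|\nabla\phi(\xbf_t)\|\ge P$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[-2,2]^n$ a step reads $x_i\leftarrow x_i-\alpha(\partial_iR+F_i)$, where $F_i=\partial_if+e_i$ satisfies $|F_i|\le P$. It moves each pixel by at most $2\Lambda^{-2}\le p/16$. The following three facts hold for as long as $\partial_iR$ has the stated form.

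\emph{Pin.} If $\partial_iR=W'(x_i)$, then $x_i$ stays within $2p$ of where it started. Indeed, within that distance on each side there is an interval of length $p/8$ on which the step points back, and no step jumps over this interval.

\emph{Guide.} If $\partial_iR=V_l'(x_i)$ and $c_l-\zeta\le\varrho(x_i)\le w/2-\zeta$, then $\varrho(x_i)$ stays in this range. It decreases at a speed between $P$ and $3P$ while it is at least $c_l+\zeta/2$. Once in $[c_l-\zeta,c_l+\zeta]$, it stays there.

\emph{Spring.} If $\partial_iR=\kappa(x_i-T)$ with $T$ constant, the step is the convex combination
\begin{equation}\label{eq:spring}
x_i\leftarrow(1-\alpha\kappa)x_i+\alpha\kappa\,(T-F_i/\kappa).
\end{equation}
Suppose that $T-F_i/\kappa$ stays within $\rho$ of a point $\beta\in[-2,2]$. After time $\zeta/(2P)$ has elapsed, we have $|x_i-\beta|\le\rho+4e^{-P/(2\zeta)}\le\rho+p$.

We prove by induction that round $j$ starts at an iterate with these properties:
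\begin{itemize}
\item[(H1)] $\|\xbf_{I_{j-1}}-\bet^{j-1}\|_\infty\le4p$;
\item[(H2)] the runner satisfies $c_{j-1}-\zeta\le\varrho\le w/2-\zeta$;
\item[(H3)] the holder has level $j$ and satisfies $c_j-\zeta\le\varrho\le w/2-\zeta$.
\end{itemize}
For $j=0$ they hold at $\xbf_0$, by (G1). Let $j<J$. We divide the round into two stages.

\emph{The writing stage} lasts while the runner has $\varrho\ge c_{j+1}+2\zeta$. We claim that throughout this stage the holder has level $j$ and $\|\xbf_{I_{j-1}}-\bet^{j-1}\|_\infty\le6p$.

Suppose that the claim holds up to the current iterate. By \eqref{eq:mark}, or by (G1) if $j=0$, the pixel $i_{j-1}$ has level $j$. Two clock pixels thus have $\theta_l=1$ for $l\le j$. Together with the runner, three have $\theta_l=0$ for $l>j$. Hence $\Theta_l=1$ for $l\le j$ and $\Theta_l=0$ for $l>j$, \emph{wherever the fourth clock pixel $i_j$ is}. A $C^1$ function with values in $[0,1]$ has zero gradient where it equals $0$ or $1$. Therefore $\nabla R=\nabla U_j$.

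By (G2) and $6p<\eta/P$, the map $\widetilde T_j$ is locally constant and equal to $T_j([\bet^{j-1}])$. So the pixels of $I_j$ are on springs, the runner and the holder are guided, and all other pixels are pinned. The facts about pins and guides give the claim at the next iterate.

By (H2), the runner must travel a distance of at least $5\zeta$. The stage therefore lasts a time between $5\zeta/(3P)$ and $w/P$. This leaves room for two consecutive periods of length $\zeta/(2P)$, each rounded up to whole steps.

After the first period, the pixels of $I_j$ are within $P/\kappa+p$ of their targets, and so within $w/4$ of their words. Every other pixel has been pinned or guided, for at most three rounds, since the start or since it was last written. It has also moved by at most $p$ in each earlier switching stage, as shown below. Hence it is within $w/4$ of its latest word or, if it has not been written, within $w$ of its initial value. It follows that $\|\xbf-\ybf^j\|_\infty\le2P^{-4}$ for the rest of the stage, and
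\[
|F_i-\partial_if(\ybf^j)|\le2L\sqrt n\,P^{-4}+\Lambda^{-1}\le2P^{-3}=2p\kappa .
\]
From the end of the second period on, the fact about springs gives $\|\xbf_{I_j}-\bet^j\|_\infty\le3p$. By \eqref{eq:mark}, the pixel $i_j$ then has level $j+1$. If $j\ge1$, the holder has by then reached $[c_j-\zeta,c_j+\zeta]$. At the end of the stage, the three clock pixels other than the runner can therefore move by $\zeta/2$ without changing their levels.

\emph{The switching stage} lasts while the runner has $c_{j+1}+2\zeta-\omega<\varrho<c_{j+1}+2\zeta$. As long as the other clock pixels have levels $j+1,j,j$, the gradient of $R$ equals that of
\[
U_j+\theta\,(U_{j+1}-U_j-2H),\qquad \theta=\theta_{j+1}(x_{i_{j-2}}).
\]
Differentiate with respect to $\varrho$ at the runner. Both $U_j$ and $U_{j+1}$ have slope at least $2P$, because the runner is the next holder and keeps the guide $V_{j+1}$. (If $j+1=J$, use $\kappa\varrho\ge2P$ instead.) The remaining term $\theta'(U_{j+1}-U_j-2H)$ is nonnegative. So $\varrho$ decreases at speed at least $P$, and the stage lasts a time of at most $\omega/P+\Lambda^{-3}$.

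All other pixels have speed at most $H+P\le2H$. They move by at most $p$ during the stage, so the three levels do persist. When the stage ends, $I_j$ satisfies (H1), $i_{j-1}$ satisfies (H2), and $i_{j-2}$ satisfies (H3), all for round $j+1$. This completes the induction. The position bounds above and \eqref{eq:spring} keep every iterate in $[-2,2]^n$.

After the last round, let $\abf$ be the vector of the latest words. It is within $P^{-4}$ of $\ybf^{J-1}=\qbf_K$. The pixels $i_{J-1}$ and $i_{J-3}$ have level $J$. Let $\Bcal$ have half-width $c_J+2\zeta-\omega$ in these two coordinates and $w/4$ in the others. It contains the current iterate. All $\Theta_l$ equal $1$ on $\Bcal$, so $\nabla r=\nabla U_J=\kappa(\xbf-\abf)$ there. The box is invariant by \eqref{eq:spring}, since $P/\kappa<\zeta$.

Finally, the rounds take total time at most $2Jw/P<1$. During them, the partial derivative of $\phi$ at the runner has modulus at least $P$. This proves the second statement.
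\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge4$, $L\ge1$ and $\epsilon\in(0,1)$, and let a network satisfy (A2). There is a $\Lambda$-admissible regularizer $r$, with
\[
\Lambda\le(2nKL/\epsilon)^{O(M+K/n)},
\]
that has the following property. For every $f\in\Fcal_L$, and every $\xbf_0\in\Qcal$ outside an $f$-dependent set of relative volume at most $\epsilon$, there is an $\epsilon$-run on $f$, with output $\qbf_K$, such that:
\begin{enumerate}
\item Every sequence \eqref{eq:inexact} satisfies $\|\xbf_t-\qbf_K\|_\infty\le\epsilon$ at all iterates of time at least $1$. For $\alpha_t=\Lambda^{-3}$, these are the iterates with $t\ge\Lambda^3$.
\item If $\tau_t=\alpha_t\le\Lambda^{-3}$ and $\sum_t\alpha_t=\infty$, then LDA and gradient descent satisfy \eqref{eq:inexact}. They converge to a strict local minimizer $\xbf^*$ of $f+r$ with $\|\xbf^*-\qbf_K\|_\infty\le\epsilon$. For constant steps, the convergence is linear.
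\end{enumerate}
If the phases are ReLU networks of total size $S$, then $r$ has size $O(S+nK\log\Lambda)$.
\end{theorem}

\begin{proof}
The bounds on $\Lambda$ and on the size come from Lemma \ref{lem:network}. The exceptional set consists of the points that are not good.

1. This follows from Lemmas \ref{lem:ideal} and \ref{lem:track}.

2. If $\xbf_t\in[-2,2]^n$, the candidate $\ubf$ in \eqref{eq:lda} has the form \eqref{eq:inexact}, with
\[
\|\ebf_t\|=\|\nabla r(\zbf)-\nabla r(\xbf_t)\|\le\Lambda\alpha_tP\le\Lambda^{-1}.
\]
The candidate $\vbf$ has this form with $\ebf_t=0$. By induction, Lemma \ref{lem:track} applies, and the iterates enter $\Bcal$.

On $\Bcal$ the function $\phi$ is $\kappa/2$-strongly convex, because $\kappa\ge2L$. The contraction $\xbf\mapsto\abf-\nabla f(\xbf)/\kappa$ maps $\Bcal$ into its interior. Its fixed point $\xbf^*$ is therefore a strict local minimizer of $\phi$, and $\|\nabla\phi\|^2\ge\kappa(\phi-\phi(\xbf^*))$ on $\Bcal$. Both methods satisfy
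$\phi(\xbf_{t+1})\le\phi(\vbf)\le\phi(\xbf_t)-\frac{\alpha_t}2\|\nabla\phi(\xbf_t)\|^2$. Hence
\[
\phi(\xbf_{t+1})-\phi(\xbf^*)\le(1-\alpha_t\kappa/2)\bigl(\phi(\xbf_t)-\phi(\xbf^*)\bigr),
\]
and strong convexity gives the convergence of the iterates.
\end{proof}

\begin{remark}
The convergence to $\xbf^*$ also holds under the step size rule of \cite{CLYZ}, with $\tau_t=\alpha_t$ and initial smoothing parameter $\mu_0\le1/\Lambda$. That rule takes $\alpha_t$ comparable to, and smaller than, $(L+\Lambda+\Lambda^2/\mu_t)^{-1}\le\Lambda^{-3}$. It shrinks $\mu_t$ by a fixed factor only when $\|\nabla\phi\|$ is below a fixed multiple of $\mu_t$. If the steps are summable, then $\mu_t\to0$, so $\liminf_t\|\nabla\phi(\xbf_t)\|=0$. By Lemma \ref{lem:track} the iterates still enter $\Bcal$, where monotonicity and strong convexity give convergence.
\end{remark}

In practice the first step sizes of LDA are learned, and small steps are used only afterwards. This freedom removes the loss in depth.

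\begin{theorem}\label{thm:learned}
Under the hypotheses of Theorem \ref{thm:main}, there are an admissible regularizer, with the same bounds on $\Lambda$ and on the size, and step sizes $(\alpha_t,\tau_t)_{0\le t\le K}$ with the following property. For every $f\in\Fcal_L$, and every $\xbf_0\in\Qcal$ outside an $f$-dependent set of relative volume at most $\epsilon$:
\begin{enumerate}
\item The first $K+1$ iterations of LDA decrease $\phi$, and $\|\xbf_{K+1}-\qbf_K\|_\infty\le\epsilon$ for the output $\qbf_K$ of an $\epsilon$-run.
\item If LDA is continued with nonsummable steps $\tau_t=\alpha_t\le\Lambda^{-3}$, it converges to a strict local minimizer $\xbf^*$ with $\|\xbf^*-\qbf_K\|_\infty\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We now spread each record over all $n$ pixels, which leaves room for one more digit, a counter. Let $\abf(\xbf)$ be the point of $w\Z^n$ nearest to $\xbf$. Let $k(\xbf)$ be its counter digit if this is at most $K$, and $-1$ otherwise.

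For $\bxi\in\eta\Z^n\cap[-3,3]^n$ with $k=k(\bxi)<K$, define $T(\bxi)$ as follows. If $k=-1$, form the initial record as $T_0$ does. If $k\ge0$, decode the record, put $\dbf=-(\bxi-\abf(\bxi))/(\eta P)$, and replace $\hbf$ by the rounded value of $\Ncal_k(\hbf,\dbf)$. Clip as before and set the counter to $k+1$. Return the word plus $\eta s_{k+1}\mathbf 1$. In place of \eqref{eq:R} we use
\[
\begin{split}
R(\xbf)={}&1_{\{k([\xbf])<K\}}\,\tfrac12\|\xbf-T([\xbf])\|^2\prod_i\chi(x_i)\\
&+\Bigl(1_{\{k(\xbf)=K\}}\,\tfrac\kappa2\|\xbf-\abf(\xbf)\|^2-P^2\,(k(\xbf)+1)\Bigr)\prod_i\chi(\eta x_i/w).
\end{split}
\]
The proof of Lemma \ref{lem:network} applies to this function as well.

Given the seed, the ideal computation reads the gradient at $\qbf_k$ by rounding $s_k-P\partial_if(\qbf_k)$. It is an $\epsilon$-run. We require the following:
\begin{itemize}
\item $k(\xbf_0)=-1$;
\item for all $i$ and all $0\le k<K$, the numbers $x_{0,i}/\eta$, $x_{0,i}/w$, $s_k$ and $s_k-P\partial_if(\qbf_k)$ are at distance at least $2/P$ from $\Z+\frac12$.
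\end{itemize}
As in Lemma \ref{lem:ideal}, this fails with probability at most $(1+8n+4K(n+1))/P\le\epsilon$.

1. Take $\tau_t=1$, $\alpha_0=p/P$, and $\alpha_t=1/\kappa$ for $1\le t\le K$. For $t=0$, the point $\zbf$ is within $p$ of $\xbf_0$. For $t=k+1$ we have inductively $\xbf_t=\abf+\eta s_k\mathbf1$, where $\abf$ is the word with counter $k$. Then
\[
\zbf=\abf+\eta\bigl(s_k\mathbf1-P\nabla f(\xbf_t)\bigr),\qquad P\|\nabla f(\xbf_t)-\nabla f(\qbf_k)\|_\infty\le P^{-2}.
\]
In both cases $[\zbf]$ has its ideal value, and all masks equal $1$ near $\zbf$ and near $\xbf_t$. Thus $\ubf=\zbf-\nabla r(\zbf)=T([\zbf])$.

Moreover, $\|\nabla r(\xbf_t)\|_\infty\le4$, so $\|\vbf-\xbf_t\|_\infty\le w/P$. Hence $k(\vbf)=k(\xbf_t)=k(\ubf)-1$, and the second mask equals $1$ at all three points. The oscillation of $f$ on $[-2,2]^n$ is at most $P\sqrt n$, and the quadratic terms of $R$ at $\ubf$ are at most $8n+1$. Since $P\sqrt n+8n+1<P^2$, we obtain $\phi(\ubf)<\min\{\phi(\vbf),\phi(\xbf_t)\}$. So LDA selects $\ubf$ and decreases $\phi$. After $K+1$ iterations it is within $\eta$ of the word $\abf$ with counter $K$, and $\|\abf-\qbf_K\|_\infty\le P^{-4}$.

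2. On the box $\|\xbf-\abf\|_\infty\le w/4$ we have $\nabla r(\xbf)=\kappa(\xbf-\abf)$. The box is invariant by \eqref{eq:spring}, and the second part of the proof of Theorem \ref{thm:main} applies.
\end{proof}

For general phase maps, the exponent in Theorem \ref{thm:main} must grow linearly with the number of channels.

\begin{proposition}
Fix $n\ge4$ and $M\ge2$. There are $L$ and $c>0$ such that the following holds for all small $\epsilon$. For some network with $M$ channels and $M$ phases, every $\Lambda$-admissible regularizer that satisfies Statement 1 of Theorem \ref{thm:main} has $\Lambda\ge c\,\epsilon^{-(M-1)/4}$.
\end{proposition}

\begin{proof}
Fix $M-1$ distinct points of $\Qcal$, the first being $0$. Using bump functions, we can make $\nabla f$ equal to any prescribed vector of $\Qcal$ near each of these points, with $f\in\Fcal_L$ and $L$ depending only on $n$ and $M$. Let the vectors range over a grid of spacing $4M\epsilon$. This gives $N\ge(4M\epsilon)^{-n(M-1)}$ fidelities.

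A network can store these gradients in its last $M-1$ channels, and every $\epsilon$-run then identifies the fidelity. So for each of the $2^N$ labelings of the fidelities by $\pm1$, some network outputs the label in every pixel.

Statement 1 persists when $\Lambda$ increases. Suppose that one value of $\Lambda$ serves all these networks, and let $C$ denote constants that depend only on $n$ and $M$. By Gronwall's inequality, $\lceil\Lambda^3\rceil$ steps \eqref{eq:inexact} of size $\Lambda^{-3}$ stay in a ball of radius $C\Lambda$. On this ball, $\nabla r$ is within $1/\Lambda$ of a field that is constant on cubes of side $\Lambda^{-2}/C$ and is described by $C\Lambda^{3n+1}$ bits. Replacing $\nabla r$ by this field gives a sequence \eqref{eq:inexact}. A majority vote over $\xbf_0$ therefore recovers the labeling from the description. Hence $C\Lambda^{3n+1}\ge N$, which implies the claim.
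\end{proof}

\section{Applications to Image Reconstruction}\label{sec:app}

\subsection{One regularizer for all forward models}

Suppose that the image has prior $\pi$ and that $f$ is the negative log-likelihood of the data, up to an additive constant. The estimator with least mean squared error is the posterior mean
\[
\Psi_\pi(f)=\frac{\int\xbf\,e^{-f(\xbf)}\,d\pi(\xbf)}{\int e^{-f(\xbf)}\,d\pi(\xbf)} .
\]
We compare fidelities by the seminorm $|f|_*=\max_{\Qcal}\|\nabla f\|_\infty$.

\begin{theorem}\label{thm:rule}
Let $n\ge4$, $L\ge1$ and $\epsilon\in(0,1)$, and let $\Psi:\Fcal_L\to\Qcal$ be uniformly continuous for $|\cdot|_*$. There are $\Lambda$ and a $\Lambda$-admissible regularizer such that the following holds for every $f\in\Fcal_L$. With probability at least $1-\epsilon$ over a uniform $\xbf_0\in\Qcal$, LDA and gradient descent with nonsummable steps $\tau_t=\alpha_t\le\Lambda^{-3}$ converge to a strict local minimizer $\xbf^*$ with $\|\xbf^*-\Psi(f)\|_\infty\le\epsilon$.

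In particular, this holds for $\Psi=\Psi_\pi$, for every probability measure $\pi$ on $\Qcal$.
\end{theorem}

\begin{proof}
Choose $\gamma>0$ such that $|f-f'|_*\le\gamma$ implies $\|\Psi(f)-\Psi(f')\|_\infty\le\epsilon/3$. Choose a finite $\gamma/(8L)$-net of $\Qcal$ that contains $0$. Consider the network that visits the points of the net in turn and stores the gradients, divided by $4L\sqrt n$, in separate channels. Its last phase picks some $f'\in\Fcal_L$ whose gradients on the net are within $\gamma/4$ of the recorded ones in the maximum norm. It outputs $\Psi(f')$, or $0$ if there is no such $f'$.

Let $\epsilon'\le\epsilon/3$ be small enough. In every $\epsilon'$-run on any $f\in\Fcal_L$, the recorded gradients are then within $\gamma/4$ of those of $f$. So $f'$ exists, and $|f-f'|_*\le\gamma/2+\gamma/4$. The output is within $2\epsilon/3$ of $\Psi(f)$. Now apply Theorem \ref{thm:main} with accuracy $\epsilon'$.

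For the last assertion, suppose $|f-f'|_*\le\gamma$. Then $f-f'$ is within $n\gamma$ of a constant on $\Qcal$. The ratio of the two posteriors lies in $[e^{-2n\gamma},e^{2n\gamma}]$, so $\Psi_\pi$ is uniformly continuous.
\end{proof}

No polynomial bound is claimed in Theorem \ref{thm:rule}, since $\Psi$ itself may be hard to compute.

\subsection{Comparison with global minimization}

Let $\xhat\sim\pi$, and let $\Abf$ be a random matrix with $n$ columns and law $\nu$. Let $\bbf=\Abf\xhat+\mathbf n$, where $\mathbf n$ is standard Gaussian and $\xhat,\Abf,\mathbf n$ are independent. The scale of $\Abf$ encodes the noise level. We take $f(\xbf)=\frac12\|\Abf\xbf-\bbf\|^2$.

An estimate $\xbf$ has loss $\min\{\|\xbf-\xhat\|^2,4n\}$, and a run without a limit has loss $4n$. The truncation is inactive on $\Qcal$, and projection onto $\Qcal$ does not increase the loss. So the least possible risk is $\Ecal_{\rm Bayes}=\mathbb E\|\Psi_\pi(f)-\xhat\|^2$. We compare it with two quantities, in which $r$ may depend on $\pi$ and $\nu$ but not on $\Abf$ or $\bbf$.
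\begin{itemize}
\item $\Ecal_{\rm desc}$ is the infimum of the risk of the limit of LDA from a uniform start, over admissible $r$ and constant steps $\tau_t=\alpha_t\le\Lambda^{-3}$.
\item $\Ecal_{\rm glob}$ is the infimum of the risk of a measurably selected global minimizer of $f+r$, over all proper, coercive, lower semicontinuous $r:\R^n\to(-\infty,\infty]$.
\end{itemize}

\begin{theorem}\label{thm:two}
For each $n\ge4$ the following statements hold:
\begin{enumerate}
\item $\Ecal_{\rm desc}=\Ecal_{\rm Bayes}$ for every $\pi$ on $\Qcal$ and every $\nu$.
\item $\Ecal_{\rm glob}\le2\,\Ecal_{\rm Bayes}$ for every $\pi$ on $\Qcal$ and every $\nu$.
\item The factor $2$ cannot be lowered, even for a two-point prior and two operators.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Choose $L$ such that $f\in\Fcal_L$ with probability at least $1-\epsilon$. Apply Theorem \ref{thm:rule} to $\Psi_\pi$, and let $\epsilon\to0$.

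2. Let $\pi'=\sum_l\pi_l\delta_{\ybf_l}$ be finitely supported in $\Qcal$, and let $E_l$ be independent standard exponential variables. Put $r(\ybf_l)=\log(E_l/\pi_l)$, and $r=\infty$ elsewhere. The global minimizer of $f+r$ is the atom that minimizes $E_l/(\pi_le^{-f(\ybf_l)})$. For every $f$, its law is therefore proportional to $e^{-f}\pi'$.

Let $\pi'\to\pi$ weakly. This law then tends to the posterior. By dominated convergence, the risk averaged over the $E_l$ tends to the mean squared distance between two independent posterior samples, which is $2\Ecal_{\rm Bayes}$. For each $\pi'$, some realization of the $E_l$ is at least as good as the average.

3. Fix $\gamma\in(0,1)$ and a coordinate vector $\ebf$. Let $\pi$ be uniform on $\pm\ebf$. For large $\lambda$, let $\Abf=0$ with probability $\vartheta=e^{-0.45\lambda^2}$, and let $\Abf=\lambda\mathbf I$ otherwise. Estimating by $0$ in the first case and by the nearer atom in the second gives
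\[
\Ecal_{\rm Bayes}\le\vartheta+4e^{-\lambda^2/2}=(1+o(1))\vartheta .
\]
We show that every $r$ has risk at least $(2-2\gamma)\vartheta$, once $\lambda$ is large in terms of $n$ and $\gamma$.

Suppose first that every minimizer $\cbf$ of $r$ has $\|\cbf\|\ge1-\gamma$. When $\Abf=0$, the estimate is such a point and is independent of $\xhat$. Its mean loss is at least $\min\{1+\|\cbf\|^2,2n\}\ge2-2\gamma$, as required.

Otherwise some minimizer $\cbf$ of $r$ has $\|\cbf\|<1-\gamma$. By symmetry we may assume $\langle\cbf,\ebf\rangle\ge0$, so that $\rho=\|\cbf-\ebf\|$ lies in $(\gamma,\sqrt2)$. Consider the event
\[
\xhat=\ebf,\qquad \Abf=\lambda\mathbf I,\qquad \|\mathbf n-0.6\lambda(\cbf-\ebf)\|\le1 .
\]
Since $(0.6\rho)^2/2\le0.36$, it has probability at least $e^{-0.4\lambda^2}$ for large $\lambda$. On this event, $\ybf=\bbf/\lambda$ satisfies $\|\ybf-\ebf\|\ge0.6\rho-1/\lambda$ and $\|\ybf-\cbf\|\le0.4\rho+1/\lambda$. A global minimizer $\xbf$ of $f+r$ has $f(\xbf)\le f(\cbf)$, because $r(\xbf)\ge r(\cbf)$. Hence $\|\xbf-\ybf\|\le\|\cbf-\ybf\|$, and
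\[
\|\xbf-\ebf\|\ge0.2\rho-2/\lambda\ge\gamma/10 .
\]
The risk is at least $\gamma^2e^{-0.4\lambda^2}/100\ge2\vartheta$. Letting $\lambda\to\infty$ and then $\gamma\to0$ completes the proof.
\end{proof}

\begin{remark}
The proof of Statement 3 is unchanged if $r$ is multiplied by a positive weight that depends on $\Abf$ and $\bbf$. The statement also explains two features of Theorem \ref{thm:rule}. Nonconvexity is necessary, since for convex $r$ and least squares fidelities every local minimizer is global. Exceptional starting points are necessary too: no guarantee of this kind can hold from every point of $\R^n$, since descent started at a global minimizer remains among the global minimizers.
\end{remark}

\subsection{Compressed sensing}

Let $\Abf\in\R^{m\times n}$ have independent $N(0,1/m)$ entries, where $m/n$ tends to a positive constant. Let $\bbf$ be $\Abf\xhat$ plus Gaussian noise of fixed variance, with $\xhat\in\Qcal$, and let $f(\xbf)=\frac12\|\Abf\xbf-\bbf\|^2$. Approximate message passing (AMP) \cite{DMM09} with deterministic Onsager coefficients $o_k$ can be written as
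\[
\mathbf m^k=-\nabla f(\xbf^k)+o_k\mathbf m^{k-1},\qquad \xbf^{k+1}=\psi_k(\xbf^k+\mathbf m^k),\qquad \xbf^0=\mathbf m^{-1}=0 .
\]

\begin{corollary}
Fix $K$, the coefficients $o_k$, and Lipschitz functions $\psi_k:\R\to[-1,1]$ acting coordinatewise. For each large $n$ there are an admissible regularizer and a constant step size, independent of $\Abf$ and $\bbf$, with the following property. With probability tending to one, LDA and gradient descent from a uniform start converge, and they remain within distance $1/n$ of $\xbf^K$ after $n^{O(1)}$ iterations.
\end{corollary}

\begin{proof}
Let $C$ denote constants independent of $n$. With probability tending to one, $\|\Abf\|\le C$ and $\|\bbf\|\le C\sqrt n$. Then $f\in\Fcal_{C\sqrt n}$ and $\|\mathbf m^k\|\le C\sqrt n$. So $(\xbf^k,\mathbf m^{k-1}/n)$ is the state of a two-channel network, in which clipping to $\Qcal^2$ is inactive. Since $\nabla f$ and the $\psi_k$ are $C$-Lipschitz, the output of an $\epsilon$-run is within $Cn^{3/2}\epsilon$ of $\xbf^K$. Apply Theorem \ref{thm:main} with $\epsilon=n^{-3}$.
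\end{proof}

For independent and identically distributed pixels, AMP with posterior mean denoisers is asymptotically optimal among general first order methods with a fixed number of iterations \cite{CMW20,MW22}. Convex penalties in general fall short of its error \cite{CM22}. The corollary shows that plain descent on one fixed nonconvex penalty matches any fixed number of AMP iterations in polynomially many steps.

\section{Conclusion}\label{sec:conclusion}

We showed that descent on a single nonconvex regularizer, started at a random point, reproduces at any finite precision every bounded unrolled network that accesses the data through the gradient of a smooth fidelity. The overhead is polynomial for boundedly many channels and depth at most $n$. With learned step sizes, LDA needs one iteration more than the network has phases. One regularizer can then approach the Bayes risk across operators, whereas global minimization loses a sharp factor of two. It remains open how much of this power is available to convolutional regularizers of moderate curvature, and how much of it training can find.

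\end{document}
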